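# Probable Strings Are Compressible: A Coding Theorem for Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic finite automaton can give high probability only to short strings, which is why its most probable string can be found efficiently when that probability is not too small. Probabilistic context-free grammars lack this property. We prove that their probable strings are compressible instead. If a grammar in binary form with $r$ rules gives probability $p$ to a string, then for every $k$ the string has at most $k(r+2\log_2\frac1p)$ distinct substrings of length $k$. This holds whatever the length of the string, the ambiguity of the grammar or the rule probabilities. It follows that a string of length $N$ and probability $p$ has a straight-line program with $O((r+\log\frac1p)\log^2N)$ rules. For grammars in Chomsky normal form with rational probabilities, we also show that deciding whether some string exceeds a given probability, or whether a given string is the most probable one, is PSPACE-complete.

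## 1 Introduction

Probabilistic context-free grammars (PCFGs) define distributions over strings and are used in parsing, language modelling, bio-informatics and compression. Most of them are ambiguous, so the probability of a string is a sum over its parses. A basic task is to find the string for which this sum is largest, called the consensus string.

The task is $\mathcal{NP}$-hard already for finite state machines [Casacuberta and de la Higuera, 2000]. De la Higuera and Oncina [2013a] proved that a string of probability $p$ under an automaton with $n$ states has length at most $(n+1)^2/p$. They deduced an exact algorithm whose time is polynomial in the inverse of the optimal probability, and asked for an extension to PCFGs. For grammars, a search polynomial in $1/p$ and in a supplied length bound is known [de la Higuera and Oncina, 2013b]. Without a supplied bound, de la Higuera et al. [2014] proved that the problem is decidable, by an enumeration with no complexity estimate.

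Two obstacles arise when one asks what the probable strings of a grammar look like. First, $n$ non-terminals can produce a string of length $2^{n-1}$ with certainty. Second, a probable string need not have any probable parse. Take $2^n$ copies of a non-terminal that produces $a$ or $aa$ with equal chances, which needs $O(n)$ rules. The best string has probability at least $1/(2^n+1)$, while every parse has probability $2^{-2^n}$. An argument based on the Viterbi score therefore loses an exponential.

The statement we prove resembles Levin's coding theorem, which gives a short program to every string that a random program is likely to print [Li and Vitányi, 2008]. Here the description has to be a grammar. The closest earlier result is the case $p=1$: a grammar of size $r$ generating a single string allows at most $kr$ distinct substrings of length $k$ [Charikar et al., 2005]. For finite state sources, Plotnik et al. [1992] bound the probability of a string through its Lempel–Ziv parsing, with an error term that depends on the length. Naganuma et al. [2020] proposed PCFGs as a compression format. Our result limits what such a format can gain over ordinary grammar compression.

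We give three results. The main one (Section 3) says that outside $2\log_2\frac1p$ positions, a string of probability $p$ uses only substrings from a small dictionary fixed by the grammar. The second (Section 4) bounds its length by $2^{n+1}n^3/p^2$, for a grammar in Chomsky normal form with $n$ non-terminals. The third (Section 5) concerns such grammars with rational probabilities. An exact consensus string can be computed in compressed form, in space polynomial in the size of the grammar and in the logarithm of the inverse of the optimal probability, and the associated decision problems are PSPACE-complete.

## 2 Definitions and notations

### 2.1 Strings and their compression

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $w=w_1\cdots w_N$ and $w_{i..j}=w_i\cdots w_j$, which is empty when $j<i$. Logarithms are in base 2.

Let $d_k(w)$ be the number of distinct contiguous substrings of length $k$ in $w$. The *substring complexity* of $w$ is
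$$\delta(w)=\max_{k\ge1}\frac{d_k(w)}{k}.$$

A *straight-line program* (SLP) is an acyclic grammar with one rule per non-terminal, of the form $A\to BC$ or $A\to a$. It generates one string. We denote by $g(w)$ the least number of rules of an SLP for $w$.

**Property 1.** *There is an absolute constant $c_0$ such that every string $w$ of length $N\ge2$ has an SLP with at most $c_0\,\delta(w)\log^2N$ rules. Such an SLP can be built from $w$ in polynomial time.*

This combines two known results. The LZ77 parsing has $z=O(\delta\log N)$ phrases [Raskhodnikova et al., 2013], and it can be converted into an SLP with $O(z\log N)$ rules [Gawrychowski, 2011]. See Kociumaka et al. [2023] for a full account.

### 2.2 Probabilistic context-free grammars

**Definition 1.** *A PCFG in* binary form *is a tuple $G=\langle\Sigma,V,R,P,S\rangle$, where:*

- *$V$ is a set of $n$ non-terminals and $S\in V$ is the start symbol;*
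- *$R$ is a set of $r$ rules of the forms $A\to BC$, $A\to B$, $A\to a$ and $A\to\lambda$, with $A,B,C\in V$ and $a\in\Sigma$;*
- *$P:R\to[0,1]$ sums to 1 over the rules of each non-terminal.*

*It is in* Chomsky normal form *(CNF) if only the forms $A\to BC$ and $A\to a$ occur.*

Any PCFG can be put into binary form without changing its distribution. The resulting number of rules is linear in the total length of the original rules.

An *$A$-tree* is a finite derivation tree with root $A$, and a *tree* is an $S$-tree. By a *node* we mean a node labelled with a non-terminal. The probability $Pr(T)$ is the product of the probabilities of the rules used in $T$. For $L\subseteq\Sigma^\star$, $Pr_A(L)$ is the total probability of the $A$-trees with yield in $L$, and $Pr_G=Pr_S$. We have $Pr_A(\Sigma^\star)\le1$. The grammar is *consistent* if $Pr_G(\Sigma^\star)=1$; we do not assume this.

A node *starts after* position $i$ if exactly $i$ letters lie to the left of its subtree. It *covers* the positions of the letters in its subtree. Removing a subtree leaves a *context* $c$ with one labelled hole. Filling the hole with $t$ gives $c[t]$, and $Pr(c[t])=Pr(c)Pr(t)$.

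### 2.3 The problem

In the computational problems, $G$ is in CNF, generates at least one string with positive probability, and has rational probabilities written in binary. Its size in bits is $\|G\|$.

**Name:** Consensus string (CS)
**Instance:** A PCFG $G$
**Question:** Find an SLP for a string maximising $Pr_G$.

The maximum is denoted by $p_{\text{opt}}$.

### 2.4 Associated decision problems

**Name:** Most probable string (MPS)
**Instance:** A PCFG $G$ and a rational $p\in(0,1]$ written in binary
**Question:** Is there a string $w$ with $Pr_G(w)>p$?

**Name:** Consensus verification (CV)
**Instance:** A PCFG $G$ and a string $w$, written out in full
**Question:** Is $Pr_G(w)=p_{\text{opt}}$?

Neither problem comes with a length bound.

## 3 Probable strings are compressible

How varied can a probable string be? The grammar supplies some substrings at no cost. The following proposition shows that all the others must pass through a few positions.

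**Proposition 1.** *Let $G$ be a PCFG in binary form with $r$ rules. There are sets $D_k\subseteq\Sigma^k$ for $k\ge1$, depending only on $G$ and with $|D_k|\le kr$, for which the following holds.*

*Every string $w$ with $Pr_G(w)=p>0$ has a set $X$ of at most $2\log\frac1p$ positions such that, for every $k$, every occurrence of a substring of length $k$ that avoids $X$ spells a member of $D_k$.*

Each position of $X$ lies in at most $k$ occurrences of length $k$. Hence:

**Corollary 1.** *Under the same assumptions, $\delta(w)\le r+2\log\frac1p$. Equivalently,*
$$Pr_G(w)\le 2^{-(\delta(w)-r)/2}.$$

*Proof of Proposition 1.* For each non-terminal $A$ we build an infinite string $\overrightarrow A$, its *forward ray*. Start from $u=\lambda$ and repeatedly append to $u$ a letter $a$ maximising $Pr_A(ua\Sigma^\star)$, breaking ties in a fixed way. The *backward ray* $\overleftarrow A$ is built from right to left, by prepending a letter maximising $Pr_A(\Sigma^\star au)$.

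Let $D_1$ be the set of letters occurring in the rules. For $k\ge2$, let $D_k$ consist of the strings $xy$ of length $k$ such that, for some rule $A\to BC$, the string $x$ is a non-empty suffix of $\overleftarrow B$ and $y$ is a non-empty prefix of $\overrightarrow C$. Each rule contributes at most $k-1$ strings. Thus $|D_k|\le kr$ for all $k$.

Now let $T$ be any tree, whatever its yield. Consider a node with label $A$ that starts after position $i$ and whose yield is not a prefix of $\overrightarrow A$. Let $e$ be the position, in the yield of $T$, of the first letter at which the node disagrees with $\overrightarrow A$. We call $[i+1,e]$ a *forward interval* of $T$.

Scan the positions from left to right, and *mark* $e$ if some forward interval ends at $e$ and contains no earlier mark. At the end of the scan every forward interval contains a mark. Let $m(T)$ be the number of marks. The following lemma is proved afterwards.

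**Lemma 1.** *For every string $w$,*
$$\sum_{T\text{ with yield }w}Pr(T)\,2^{m(T)}\le1 .$$

Define backward intervals and backward marks symmetrically, and let $m'(T)$ count the backward marks. Applied to the mirror image of $G$, the lemma gives the same inequality for $m'$. By the Cauchy–Schwarz inequality,
$$\sum_{T\text{ with yield }w}Pr(T)\,2^{(m(T)+m'(T))/2}\le1 .$$
These trees have total probability $p$, so one of them satisfies $m(T)+m'(T)\le2\log\frac1p$. Fix this tree and let $X$ be the set of its marks of both kinds.

Take an occurrence of a substring of length $k$ that avoids $X$. If $k=1$, the substring is in $D_1$. Otherwise, consider the lowest node covering the whole occurrence. It uses a rule $A\to BC$, and the substring is $xy$, where $x$ is a non-empty suffix of the yield of the left child and $y$ is a non-empty prefix of the yield of the right child.

If $y$ were not a prefix of $\overrightarrow C$, the forward interval of the right child would lie inside the occurrence, which would then contain a mark. So $y$ is a prefix of $\overrightarrow C$. In the same way $x$ is a suffix of $\overleftarrow B$, and therefore $xy\in D_k$. □

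The idea behind Lemma 1 is familiar from prediction by majority vote [Littlestone and Warmuth, 1994]: each mistake costs half of the remaining weight. Here the predictors are the nodes of a hidden tree. They are nested, and the same lost weight must not be charged to several of them.

*Proof of the lemma.* Let $m_e(T)$ be the number of marks at positions at most $e$. Let $\mathcal T_e$ be the set of trees whose yield begins with $w_{1..e}$, and put
$$\Phi_e=\sum_{T\in\mathcal T_e}Pr(T)\,2^{m_e(T)} .$$
These sums are finite because $m_e\le e$. We have $\Phi_0\le1$, and the sum in the lemma is at most $\Phi_{|w|}$. It suffices to show that $\Phi_e\le\Phi_{e-1}$ for $1\le e\le|w|$.

Fix $e$. Let $\mathcal M$ be the set of trees of $\mathcal T_e$ in which $e$ is marked, and let $\mathcal L=\mathcal T_{e-1}\setminus\mathcal T_e$. Then
$$\Phi_e-\Phi_{e-1}=\sum_{T\in\mathcal M}Pr(T)2^{m_{e-1}(T)}-\sum_{T\in\mathcal L}Pr(T)2^{m_{e-1}(T)} .$$
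Write $\mathcal M_j$ and $\mathcal L_j$ for the subsets on which $m_{e-1}\ge j$. Since $2^m=1+\sum_{j=1}^m2^{j-1}$, it is enough to prove
$$Pr(\mathcal M_j)\le Pr(\mathcal L_j)\qquad\text{for every }j\ge0. \tag{1}$$

Fix $j$. In a tree $T\in\mathcal T_{e-1}$, call a node with label $A$, starting after position $i$, *critical* if:

1. it covers position $e$;
2. $w_{i+1..e-1}$ is a prefix of $\overrightarrow A$, but $w_{i+1..e}$ is not;
3. $m_i(T)\ge j$.

Condition 2 refers to the fixed string $w$, regardless of which letter $T$ has at position $e$. By condition 1 the critical nodes lie on one path from the root, so if there are any, there is a highest one.

Every $T\in\mathcal M_j$ has a critical node. Indeed, position $e$ was marked because of a node whose forward interval $[i+1,e]$ contains no earlier mark. This node satisfies conditions 1 and 2, and $m_i(T)=m_{e-1}(T)\ge j$.

Let $\mathcal C$ be the set of contexts obtained from the trees of $\mathcal M_j$ by removing the subtree at the highest critical node. For $c\in\mathcal C$, let $A_c$ be the label of the hole, let $i$ be the number of letters to its left, and put $u_c=w_{i+1..e-1}$.

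We claim that for every $A_c$-tree $t$ whose yield has $u_c$ as a proper prefix, the root of $t$ is the highest critical node of $c[t]$.

First, $c[t]\in\mathcal T_{e-1}$. Next, a forward interval ending at a position at most $i$ belongs either to a node lying to the left of the hole or to a proper ancestor of the hole. In both cases it is determined by $c$. The marks up to position $i$ are therefore the same for all $t$. The hole and its ancestors all cover $e$, have fixed labels, and start after fixed positions that are at most $i$. So the truth of conditions 1–3 for these nodes does not depend on $t$. This proves the claim.

By the claim, the pair $(c,t)$ can be recovered from $c[t]$.

Let $a_c$ be the letter following $u_c$ in $\overrightarrow{A_c}$. Condition 2 gives $a_c\ne w_e$. If the yield of $t$ begins with $u_ca_c$, then $c[t]\in\mathcal L$ and $m_{e-1}(c[t])\ge m_i(c[t])\ge j$. Consequently
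$$
\begin{aligned}
Pr(\mathcal M_j)&\le\sum_{c\in\mathcal C}Pr(c)\,Pr_{A_c}(u_cw_e\Sigma^\star)\\
&\le\sum_{c\in\mathcal C}Pr(c)\,Pr_{A_c}(u_ca_c\Sigma^\star)\\
&\le Pr(\mathcal L_j).
\end{aligned}
$$
The second inequality is the definition of the ray. The third holds because distinct pairs $(c,t)$ give distinct trees. This proves (1). □

The bound of Corollary 1 leaves little room for improvement. A binary de Bruijn string of length $N$ has $\delta=\Omega(N/\log N)$. Like every binary string, it has an SLP with $O(N/\log N)$ rules, for which $p=1$. So the term $r$ is needed, up to a constant factor. The same string has probability $2^{-O(N)}$ under a fixed grammar that emits random bits. So the term $\log\frac1p$ is needed, up to a factor $O(\log\log\frac1p)$.

We can now measure what probabilities and ambiguity contribute to compression.

**Definition 2.** *The* stochastic grammar size *of $w$ is*
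$$\mu(w)=\inf_G\left(r(G)+\log\frac1{Pr_G(w)}\right),$$
*where $G$ ranges over the PCFGs in binary form and $r(G)$ is the number of rules.*

This is a generous form of two-part description length, since real rule probabilities are free and all parses contribute.

**Corollary 2.** *For every string $w$ of length $N\ge2$,*
$$\tfrac12\,\delta(w)\le\mu(w)\le g(w)\le2c_0\,\mu(w)\log^2N .$$
*A grammar achieving $\mu(w)$ within a factor $O(\log^2N)$ can be found in polynomial time, and it can be taken to be an SLP.*

Indeed, the first inequality follows from Corollary 1. The second holds because an SLP is a PCFG giving probability 1 to its string. The rest follows from Property 1.

## 4 Probable strings are at most exponentially long

To remove $N$ from the bound on $g(w)$, we need a length bound. For Markov chains, Norris et al. [2014] bound by $n/t$ the probability of first hitting a state at a time $t>n$. For grammars, a factor exponential in $n$ is unavoidable, as seen in the introduction.

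**Proposition 2.** *Let $G$ be a PCFG in CNF with $n$ non-terminals, and let $Pr_G(w)=p>0$. Then*
$$|w|\le\frac{2^{n+1}n^3}{p^2}.$$

Together with Corollary 1 and Property 1, this gives:

**Corollary 3.** *Under the same assumptions, $g(w)=O\big((r+\log\frac1p)(n+\log\frac1p)^2\big)$.*

*Proof of Proposition 2.* Let $Z_A=Pr_A(\Sigma^\star)$. Delete the non-terminals with $Z_A=0$, multiply $P(A\to BC)$ by $Z_BZ_C/Z_A$, and divide $P(A\to a)$ by $Z_A$. This standard normalisation [Chi, 1999] does not decrease $Pr_G(w)$. We may therefore suppose that every non-terminal produces a finite tree with probability 1.

Call a node *recursive* if it has a proper descendant with the same label. We use the following lemma, proved afterwards.

**Lemma 2.** *For every non-terminal $A$, integer $N$ and real $M>0$, the probability that a tree has $N$ letters and at least $M$ recursive nodes labelled $A$ is at most $1/\sqrt{2\pi M}$.*

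Take $N=|w|$ and $M=n^2/p^2$. Summed over the $n$ labels, the bounds of the lemma total $p/\sqrt{2\pi}<p$. So some tree with yield $w$ has fewer than $M$ recursive nodes of each label. Let $\rho\le n^3/p^2$ be its total number of recursive nodes.

Deleting these nodes leaves at most $2\rho+1$ components. No label repeats along a downward path in a component, so each component has at most $2^n-1$ nodes. The tree has $2N-1$ nodes, whence
$$2N-1\le\rho+(2\rho+1)(2^n-1).$$
It follows that $N\le(2\rho+1)2^{n-1}\le2^{n+1}n^3/p^2$. □

*Proof of the lemma.* Let $q$ be the probability that the root of a random $A$-tree is recursive. We have $q<1$, since every finite $A$-tree contains a non-recursive node labelled $A$. We may assume $q>0$.

If the root is recursive, cut out the subtree at its first proper descendant labelled $A$ in preorder. Call the remaining context a *loop*. Whether a context is a loop does not depend on what fills its hole, so the removed subtree is an independent random $A$-tree.

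Repeating this operation decomposes a random $A$-tree into a chain of loops followed by a *base*, which is an $A$-tree with a non-recursive root. The chain has $j$ loops with probability $(1-q)q^j$. The loops are independent and identically distributed, and the base is independent of the chain.

A loop may contain complete $A$-subtrees to the right of its hole. Given the rest of the loop, the maximal ones are independent random $A$-trees. Decompose each of them as above, and call the loops of their chains the *children* of the given loop. Let $\gamma$ be the number of children, and let $s$ be the number of letters of the loop that lie in none of its children.

We have $s\ge1$. A loop without children contains a letter because the grammar is in CNF, and a loop with a child contains a base. Given $(\gamma,s)$, the children are independent random loops.

Decompose the maximal $A$-subtrees of the whole tree in the same way. Condition on their number $d$, and on the number $s_0$ of letters lying outside the loops of their chains. The loops now form a Galton–Watson forest with independent, identically distributed pairs $(\gamma_i,s_i)$. Its number of roots $K$ is a sum of $d$ independent geometric variables. Its vertices correspond to the recursive nodes labelled $A$, and the yield has length $s_0+\sum_is_i$.

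A geometric variable is a mixture of Poisson variables, and hence so is $K$. For $k\ge1$, Stirling's inequality gives
$$Pr(K=k)\le\max_{x\ge0}\frac{e^{-x}x^k}{k!}\le\frac1{\sqrt{2\pi k}} .$$

Given $K=k$, the forest has $m$ vertices exactly when the walk $\sum_i(\gamma_i-1)$ first reaches $-k$ at step $m$. The cycle lemma says that, for any $m$ integers at least $-1$ with sum $-k$, exactly $k$ of the $m$ cyclic shifts have this property (see Dwass [1969] for its branching process form). A cyclic shift preserves $\sum_is_i$. Writing $t=N-s_0$, the conditional probability to be bounded is therefore
$$\sum_{m\ge M}\sum_{k=1}^m Pr(K=k)\,\frac km\;Pr\Big(\sum_{i\le m}\gamma_i=m-k,\ \sum_{i\le m}s_i=t\Big).$$
Since $k\le m$ and $m\ge M$, we have $Pr(K=k)\frac km\le1/\sqrt{2\pi M}$. Summing over $k$ leaves at most
$$\frac1{\sqrt{2\pi M}}\sum_{m}Pr\Big(\sum_{i\le m}s_i=t\Big).$$
The events in this sum are disjoint because every $s_i\ge1$. The result follows. □

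## 5 Solving the consensus string problem

From now on $G$ satisfies the assumptions of Section 2.3.

**Proposition 3.**

1. *CS can be solved in space polynomial in $\|G\|$ and $\log(1/p_{\text{opt}})$.*
2. *CS can be solved in time polynomial in $\|G\|$, $2^n$ and $1/p_{\text{opt}}$.*
3. *MPS and CV are PSPACE-complete. Hardness holds for consistent grammars with $p_{\text{opt}}\ge\frac13$.*
4. *Finding the first letter of a consensus string is PSPACE-hard, even for consistent grammars with a unique consensus string and $p_{\text{opt}}\ge\frac14$.*

Thus the factor $2^n$ in item 2 cannot be made polynomial unless $\mathrm P=\mathrm{PSPACE}$. The next two subsections prove the proposition.

### 5.1 The upper bounds

Algorithm 1 searches through straight-line programs. We write $Pr_G(\Pi)$ for the probability of the string generated by the SLP $\Pi$.

```
Data: a PCFG G with n non-terminals and r rules
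Result: an SLP for a consensus string
1  for h = 1, 2, 3, ... do
2      b = 2^(n+1) · n^3 · 4^h;
3      Best = any SLP with one rule;
4      foreach SLP Π with at most c0 · (r + 2h) · (log b)^2 rules do
5          if Pr_G(Π) > Pr_G(Best) then Best = Π;
6      if Pr_G(Best) ≥ 2^(-h) then return Best;
```
Algorithm 1: Finding a compressed consensus string

The numbers being compared may have exponentially many bits. We handle them with the balanced decomposition used by Lewis et al. [1965] for recognition.

**Lemma 3.** *Given $G$ and an SLP $\Pi$, the value $Pr_G(\Pi)$ can be compared exactly, in polynomial space, with a given rational or with the probability of a second SLP.*

*Proof.* Let $w$ be the string of $\Pi$ and $N=|w|$. Then $\log N$ is polynomially bounded, and any letter of $w$ can be read in polynomial time. Multiply the rule probabilities by a common denominator $Q$ to obtain integer weights. We use two kinds of items:

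- a *tree item* is the total weight of the $A$-trees yielding a given interval of $w$;
- a *context item* is the total weight of the contexts with root $A$ and hole $B$ whose left and right yields are two given, possibly empty, intervals of $w$.

The *size* of an item is its number of letters. Each item has a name of polynomial length, and the tree item for $S$ and all of $w$ equals $Q^{2N-1}Pr_G(w)$. Tree items of size 1 and context items of size 0 are immediate.

A tree with $s\ge2$ letters has a unique lowest node with more than $s/2$ letters below it. Cutting there gives a context, a binary rule and two trees, each piece having size at most $s/2$.

In a context with $s\ge1$ letters, take the lowest node on the path to the hole with more than $s/2$ letters below it. Cutting there gives two contexts of size at most $s/2$, a binary rule and a tree of size at most $s$.

In both cases the cut is unique and is characterised by the sizes of the pieces. Each item is therefore a sum of products of one rule weight and three items, and the size halves at least every two levels. The recursion has depth $O(\log N)$.

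Each sum has at most exponentially many terms, and each value has at most exponentially many bits. Iterated addition, multiplication and comparison of integers can be done in space logarithmic in the length of their input. By recomputing input bits on demand, each level of the recursion takes polynomial space. So do the whole recursion and the final comparison by cross-multiplication. □

**Analysis:**

- **Fact 1.** Every string of probability at least $2^{-h}$ is generated by an SLP examined in round $h$. Its length is at most $b$ by Proposition 2, and its substring complexity is at most $r+2h$ by Corollary 1. Property 1 then applies; a single letter needs only one rule.

- **Fact 2.** If the algorithm returns in round $h$, then $p_{\text{opt}}\ge2^{-h}$. By Fact 1 a consensus string was examined, so the answer is correct.

- **Fact 3.** The algorithm returns as soon as $2^{-h}\le p_{\text{opt}}$. By Lemma 3, round $h$ uses space polynomial in $\|G\|$ and $h$. This proves item 1.

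- **Fact 4.** MPS is decided by running only round $h=\lceil\log\frac1p\rceil+1$ and comparing the best probability with $p$. For CV, first compute $Pr_G(w)$ in polynomial time. Reject if it is zero, and otherwise ask whether some string exceeds it. Both problems are in PSPACE.

- **Fact 5.** For item 2, replace round $h$ by the bounded prefix search of de la Higuera and Oncina [2013b]. Extend prefixes letter by letter, keeping those $u$ with $Pr_G(u\Sigma^\star\cap\Sigma^{\le b})\ge2^{-h}$. At most $2^h$ prefixes of each length are kept. Each test takes time polynomial in $\|G\|$ and $b$, using the inside algorithm with unspecified letters after $u$. By Proposition 2, every string of probability at least $2^{-h}$ is found, so the same stopping rule is correct. This proves item 2.

### 5.2 The lower bounds

Lohrey [2006] proved that there is a fixed context-free language $L$ for which it is PSPACE-complete to decide whether the string $u$ of a given SLP belongs to $L$.

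Fix a CNF grammar $H$ for $L\setminus\{\lambda\}$ without useless symbols. For each non-terminal, choose a rule that begins a derivation of least height. Give every rule a positive rational probability, with the chosen rules close enough to 1. The matrix of expected numbers of children is then close to a nilpotent matrix, so its spectral radius is below 1 and $H$ is consistent. Let $\varepsilon$ be its least rule probability. Then
$$Pr_H(u)\ge\varepsilon^{2|u|}\ \text{ if }u\in L,\qquad Pr_H(u)=0\ \text{ otherwise.}$$

Let $\mathtt x$ and $\mathtt y$ be new letters. Given an SLP for $u$, build a grammar $G$ with three equally likely branches: produce $\mathtt x$, run the SLP, or run $H$. Copying the start rules of the branches to a new start symbol keeps the grammar in CNF. We have
$$Pr_G(\mathtt x)=\tfrac13,\qquad Pr_G(u)=\tfrac13\big(1+Pr_H(u)\big),$$
and every other string has probability at most $\frac13$. So some string exceeds $\frac13$ exactly when $u\in L$, and $\mathtt x$ is a consensus string exactly when $u\notin L$. As PSPACE is closed under complement, this and Fact 4 prove item 3.

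For item 4, let $K$ be the least power of two exceeding $2|u|\log(1/\varepsilon)+1$. Use four equally likely branches: run the SLP, run $H$, produce $\mathtt x^K$, or produce a uniform string of $\{\mathtt x,\mathtt y\}^K$. The last two need $O(\log K)$ rules, so the grammar has polynomial size. Now
$$Pr_G(u)=\tfrac14\big(1+Pr_H(u)\big),\qquad Pr_G(\mathtt x^K)=\tfrac14\big(1+2^{-K}\big),$$
and every other string has probability at most $\frac14$. Since $0<2^{-K}<\varepsilon^{2|u|}$, the unique consensus string is $u$ if $u\in L$, and $\mathtt x^K$ otherwise. Its first letter distinguishes the two cases. □

## 6 Conclusion

A string to which a PCFG gives probability $p$ is built from a dictionary fixed by the grammar, except at $2\log\frac1p$ positions. As a result, probabilities and ambiguity can reduce the grammar size of a string of length $N$, in the sense of Definition 2, by at most a factor $O(\log^2N)$. For grammars in CNF with rational probabilities, the exact decision problems for the consensus string are PSPACE-complete. A running time polynomial in $1/p_{\text{opt}}$, as is available for automata, remains possible when the number of non-terminals is fixed. It is impossible in general unless $\mathrm P=\mathrm{PSPACE}$.

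Corollary 1 is informative when the string is long compared with $r+\log\frac1p$, so it gives no speed-up for short sentences of tiny probability. Also, $p_{\text{opt}}$ can be doubly exponentially small in $\|G\|$, and the space bound for Algorithm 1 is then exponential.

We do not know whether the factor $\log^2N$ in Corollary 2 can be replaced by a constant. Extending Proposition 1 to tree-adjoining or multiple context-free grammars is also open. The proof of Lemma 1 uses the fact that replacing a subtree leaves everything to its left unchanged, which fails for discontinuous constituents.
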